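# The number of maximizers of the information divergence from an exponential family

Claude

*Autonomous unpublished manuscript*

***Abstract*—Matúš and Rauh matched the local maximizers of the information divergence from an exponential family with those of an explicit function on the boundary of a polytope. This work shows how large the matched sets can be. A family of codimension two on N ≥ 3 states has at most 2N − 3 strict local maximizers, and this number is attained. For each fixed codimension c ≥ 2, the largest number has the order $N^{c-1}$, already attained by global maximizers with a common support. When the codimension grows, even a two-point support can carry exponentially many: a family on 6n + 3 states has exactly $2^n$ global maximizers, all on one edge of the probability simplex.**

## I. Introduction

Let $Z$ be a set of $N$ states, $\nu$ a measure that is positive at each state, and $f\colon Z\to\mathbb R^d$. The exponential family $\mathcal E=\mathcal E_{\nu,f}$ is the set of probability measures (pm's) proportional to $e^{\langle\vartheta,f\rangle}\nu$, $\vartheta\in\mathbb R^d$. Write $D(P\|\nu)=\sum_z P(z)\ln\frac{P(z)}{\nu(z)}$ and $D(P\|\mathcal E)=\inf_{Q\in\mathcal E}D(P\|Q)$. Ay [2] asked to

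(A) maximize $D(P\|\mathcal E)$ over the pm's $P$ on $Z$.

Let $\mathcal K$ be the space of signed measures $v$ with $v(Z)=0$ and $\sum_z f(z)v(z)=0$. Its dimension $c$, assumed positive, is the *codimension* of $\mathcal E$. The support of $v$ is denoted by $s(v)$, its positive part by $v^+$, and $\|v\|=v^+(Z)$. Put $\mathcal U=\{u\in\mathcal K:\|u\|=1\}$ and

$$\overline D(v\|\nu)=\sum_{z\in s(v)}v(z)\ln\frac{|v(z)|}{\nu(z)} .$$

Rauh [12] proposed instead to

(B) maximize $\overline D(u\|\nu)$ over $u\in\mathcal U$.

Matúš and Rauh [10] proved that $u\mapsto u^+$ is a bijection between the local maximizers of the two problems.

In codimension one there are exactly two local maximizers, each determined by its support [12, Section VI], see also [1, Corollary 14]. The binomial family on four states has codimension two and three local maximizers [10, Section VII]. Independence models can have many maximizers, and even continua of them [3].

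The general algorithms enumerate sign vectors [12] or chambers [1], and solve the first order equations [9], [12] for each. For fixed $c$ there are $O(N^{c-1})$ sign vectors. The fewnomial bound of [6] allows $O(N^{c-1})$ nondegenerate solutions for each of them, hence $O(N^{2c-2})$ in total. No bound of sharp order seems to have been published for any $c\geqslant2$.

Section II states three theorems on the number of maximizers. Section III recalls the results of [10] and derives two lemmas. Section IV bounds the number of solutions of equations that vary with the sign vector. Section V places maximizers on an edge by means of an entropy inequality. The theorems are proved in Section VI, and a small example is worked out in Section VII.

## II. Main results

A local maximizer is *strict* if all other points in some neighborhood have smaller values. Let $M(N,c)$ be the supremum of the number of strict local maximizers in (A), over the families of codimension $c$ on $N$ states. Thus $M(N,1)=2$. When there are finitely many global maximizers, they are all strict.

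**Theorem 1.** *$M(N,2)=2N-3$ for every $N\geqslant3$.*

**Theorem 2.** *For every $c\geqslant2$ there is a constant $C_c$ such that*

$$M(N,c)\leqslant C_c\,N^{c-1},\qquad N>c .$$

*If $N\geqslant2c-1$ then some family of codimension $c$ on $N$ states has exactly $\lfloor\frac{N-1}{2c-2}\rfloor^{c-1}$ global maximizers, and they have a common support.*

Hence the dimension $c-1$ of the problem (B) is the exact exponent. One sign vector can account for as many maximizers, in order of magnitude, as all sign vectors together.

The common support in Theorem 2 may be large. The next theorem shows that many maximizers occur already on the segment between two point masses $\delta_0$ and $\delta_1$.

**Theorem 3.** *Let $n\geqslant1$.*

*(i) For every $m\geqslant2$ there is a family on $(4m+2)n+3$ states, with $f$ ranging in $\{-1,0,\dots,2m\}^{2n+1}$, whose global maximizers are exactly the pm's*

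$$(1-p)\delta_0+p\delta_1,\qquad p=\cos^2\frac{(2i-1)\pi}{4m^n},\quad 1\leqslant i\leqslant m^n .$$

*(ii) There is a family on $6n+3$ states, with $f$ ranging in $\{-1,0,\dots,4\}^{2n+1}$, that has exactly $2^n$ global maximizers, all with the support $\{0,1\}$.*

*(iii) There is a family on at most $2^{20}n+3$ states, with $\nu$ the counting measure, that has at least $2^n$ strict local maximizers with the support $\{0,1\}$.*

In each case the corresponding measures in (B) share one sign vector. The bijection of [10] therefore cannot be sharpened to a description of the maximizers by supports or sign vectors, even with polynomially many candidates for each. The exact value of $M(N,c)$ for $c\geqslant3$ is not determined here.

## III. Preliminaries

Every linear space of signed measures with total mass zero occurs as $\mathcal K$, by letting the coordinates of $f$ span its orthogonal complement. Families can thus be specified by $\mathcal K$ and $\nu$.

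For a pm $P$ outside the closure of $\mathcal E$, let $\Pi$ be the unique pm in that closure with $P-\Pi\in\mathcal K$, and let $\Psi(P)=(P-\Pi)/\|P-\Pi\|$. The following facts are from [10, Theorems 1 and 2, Remark 1]. The mapping $\Psi$ is continuous and

$$D(P\|\mathcal E)\leqslant\ln\big[1+e^{\overline D(\Psi(P)\|\nu)}\big], \tag{1}$$

$$\ln\big[1+e^{\overline D(u\|\nu)}\big]\leqslant D(u^+\|\mathcal E),\qquad u\in\mathcal U. \tag{2}$$

Equality in (1) means $\Psi(P)^+=P$, and equality in (2) means $\Psi(u^+)=u$. The mappings $\Psi$ and $u\mapsto u^+$ are mutually inverse bijections between the local maximizers in (A) and (B), and also between the global ones.

By the first order conditions of [12], recalled in [10, Section II], a local maximizer $u$ in (B) satisfies

$$v(s(u))=0,\qquad v\in\mathcal K. \tag{3}$$

**Lemma 1.** *The bijection between the local maximizers preserves strictness in both directions.*

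*Proof:* Let $P=u^+$ and $u=\Psi(P)$ be corresponding local maximizers. Suppose $P$ is strict and $u'$, close to $u$, has the same value as $u$. By (2), $u'^+=P$ and (2) is tight at $u'$, whence $u'=\Psi(P)=u$. Suppose $u$ is strict and $P'$, close to $P$, has the same value as $P$. By (1), $\Psi(P')=u$ and (1) is tight at $P'$, whence $P'=u^+=P$. ∎

For linearly independent $v_0,\dots,v_k\in\mathcal K$ and $x\in\mathbb R^k$ put

$$v_x=v_0+\sum_{i=1}^k x_iv_i,\quad \ell_z(x)=v_x(z),\quad g(x)=\overline D(v_x\|\nu),\quad r(x)=\|v_x\|. \tag{4}$$

Since $\overline D(tv\|\nu)=t\overline D(v\|\nu)$ for real $t$ and $v\in\mathcal K$, the value of $\pm v_x/r(x)$ in (B) is $\pm g(x)/r(x)$. If $k=c-1$, these measures parameterize two disjoint open subsets of $\mathcal U$. Each strict local maximum or minimum of $g/r$ then gives a strict local maximizer in (B).

*Remark 1.* The functions $\ell_z$ span all affine functions on $\mathbb R^k$. Therefore any affine function can be added to $g$ by changing $\nu$.

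For $S\subseteq Z$ let $\mathcal U_S=\{u\in\mathcal U:u(S)=1\}$. It consists of those $u\in\mathcal U$ that are nonnegative on $S$ and nonpositive elsewhere. Let $\nu_\varepsilon$ equal $\varepsilon\nu$ on $S$ and $\nu$ outside $S$.

**Lemma 2.** *Assume that the maximizers of $\overline D(\cdot\|\nu)$ over $\mathcal U_S$ form a nonempty finite set $\mathcal M$, and that each has the support $Z$. For every $\varepsilon>0$ the pm's $u^+$, $u\in\mathcal M$, are distinct strict local maximizers for $\mathcal E_{\nu_\varepsilon,f}$ with the support $S$. For small $\varepsilon$ they are exactly its global maximizers.*

*Proof:* With $\lambda=-\ln\varepsilon$,

$$\overline D(u\|\nu_\varepsilon)=\overline D(u\|\nu)+\lambda u(S).$$

The set $\mathcal O$ of the measures in $\mathcal U_S$ with the support $Z$ is open in $\mathcal U$ and contains $\mathcal M$. The first assertion follows from Lemma 1.

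Let $\kappa$ be the value of $\overline D(\cdot\|\nu)$ on $\mathcal M$. The set $\mathcal W=\{u\in\mathcal U\setminus\mathcal O:\overline D(u\|\nu)\geqslant\kappa\}$ is compact and disjoint from $\mathcal U_S$. Hence $u(S)$ is bounded away from 1 on $\mathcal W$, and for large $\lambda$ one has $\overline D(u\|\nu_\varepsilon)<\kappa+\lambda$ there. The same inequality holds outside $\mathcal W\cup\mathcal M$, where $\overline D(u\|\nu)<\kappa$ and $u(S)\leqslant1$. On $\mathcal M$ the value is $\kappa+\lambda$. ∎

## IV. Counting solutions

This section adapts the elimination method of Khovanskii [8]. That method was used in [4] to count the solutions of one system in all chambers of a hyperplane arrangement. In (B) the system changes from chamber to chamber. The changing coefficients are treated below as further functions to be eliminated.

Fix $k\geqslant1$ and a nonzero polynomial $L$ on $\mathbb R^k$ of degree at most $N$. Let $\Omega=\{L\neq0\}$. A smooth function $G$ on $\Omega$ is *admissible* if each $L\,\partial G/\partial x_i$ agrees on $\Omega$ with a polynomial of degree at most $N$. In particular, locally constant functions are admissible. A solution of a square system is *nondegenerate* if the Jacobian determinant does not vanish at it.

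**Lemma 3.** *Let $G_1,\dots,G_b$ be admissible. Let $F_1,\dots,F_{k+l}$ be functions of $(x,t)\in\Omega\times\mathbb R^l$ that are polynomials in $x,t,G_1(x),\dots,G_b(x)$, of degree at most $aN$ in $x$ and at most $a$ in the remaining arguments. Then $F=0$ has at most $CN^k$ nondegenerate solutions, where $C$ depends only on $k,l,a,b$.*

*Proof:* Induction on $b$ is used, for all $l$ and $a$ simultaneously. If $b=0$, the bihomogeneous Bézout theorem [11] bounds the number of isolated complex solutions by $\binom{k+l}{k}(aN)^ka^l$.

Let $b\geqslant1$ and mark finitely many nondegenerate solutions. Replace $G_b(x)$ in $F$ by a new variable $\tau$, obtaining $\tilde F$ on $\Omega\times\mathbb R^{l+1}$, and put $w=\tau-G_b(x)$. The marked points become nondegenerate solutions of $\tilde F=0$, $w=0$. They persist under small changes of the constant terms of $\tilde F$. By Sard's theorem, 0 can thus be assumed to be a regular value of $\tilde F$. Then $\Gamma=\{\tilde F=0\}$ is a smooth curve, closed in $\Omega\times\mathbb R^{l+1}$.

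Let $J$ be $L^k$ times the Jacobian determinant of $(\tilde F,w)$. Multiplying each of the $k$ columns of $x$-derivatives by $L$ shows that $J$ is a polynomial in $x,t,\tau,G_1,\dots,G_{b-1}$. It obeys the degree bounds with $(k+l+1)(a+1)$ in place of $a$.

On $\Gamma$, the function $J$ is the derivative of $w$ along a nowhere vanishing tangent field. On an arc between consecutive marked points, $w$ vanishes at both ends but not identically. Hence $J$ takes both signs inside the arc, and so it takes every sufficiently small value $\eta>0$.

Next, let

$$\rho=\frac{L(x)^2}{(1+|x|^2)^{N+1}(1+|t|^2+\tau^2)} .$$

The sets $\{\rho\geqslant\eta\}$ are compact subsets of $\Omega\times\mathbb R^{l+1}$. For small $\eta>0$, every noncompact component of $\Gamma$ with a marked point therefore meets $\{\rho=\eta\}$. Choose a small $\eta$ that is a regular value of both $J|_\Gamma$ and $\rho|_\Gamma$.

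A compact component with $j$ marked points has $j$ arcs between them, and a noncompact one has $j-1$. Consequently, the number of marked points is at most the total number of nondegenerate solutions of the two systems

$$\tilde F=0,\ J=\eta\qquad\text{and}\qquad \tilde F=0,\ \rho=\eta .$$

After clearing the denominator of $\rho$, the induction hypothesis applies to both. ∎

## V. Maximizers on an edge

This section combines two known devices. One is the simulation of a coin by tosses of another coin [7]. The other is the conditionally independent copy used for information inequalities [13]. Let $h$ denote the binary entropy, and $D_2(p'\|p)$ the divergence of $(p',1-p')$ from $(p,1-p)$.

Given $m\geqslant1$ and $\theta_0,\dots,\theta_m\in[0,1]$, neither all 0 nor all 1, put

$$A_1(p,q)=\sum_{i=0}^m\theta_i\binom mi p^iq^{m-i},\qquad A_0(p,q)=(p+q)^m-A_1(p,q).$$

The polynomial $\varphi(p)=A_1(p,1-p)$ maps $(0,1)$ into itself. A *gate of order $m$* for $\varphi$ is a finite set $Y$ with positive weights $\mu$ and labels $e\colon Y\to\{0,1\}$, $j\colon Y\to\{0,\dots,2m\}$ such that

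$$\sum_{y:\,e(y)=\sigma}\mu(y)\,p^{j(y)}q^{2m-j(y)}=A_\sigma(p,q)^2,\qquad \sigma=0,1. \tag{5}$$

A gate is obtained by taking one state for each nonzero term of $A_0^2$ and of $A_1^2$. For a pm $R$ on $Y$ define its *input* $p=\frac1{2m}\sum_y j(y)R(y)$, its *output* $p'=\sum_y e(y)R(y)$, and

$$\Delta(R)=D(R\|\mu)+2m\,h(p)-h(p').$$

**Lemma 4.** *Always $\Delta(R)\geqslant0$, and $\Delta(R)=0$ implies $p'=\varphi(p)$. For each $p\in(0,1)$ exactly one pm with the input $p$ has $\Delta(R)=0$, and its support is $Y$.*

*Proof:* Let $0<p<1$, $q=1-p$ and

$$R_p(y)=\mu(y)\,p^{j(y)}q^{2m-j(y)}\big/A_{e(y)}(p,q).$$

By (5), $R_p$ is a pm with the output $\varphi(p)$. Applying $p\,\partial/\partial p$ to (5) gives

$$\sum_y j(y)R_p(y)=2p\,\frac{\partial}{\partial p}(A_0+A_1)=2mp,$$

so its input is $p$. If $R$ has the input $p$ and the output $p'$ then

$$D(R\|R_p)=D(R\|\mu)+2m\,h(p)+p'\ln\varphi(p)+(1-p')\ln(1-\varphi(p)).$$

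Thus $\Delta(R)=D(R\|R_p)+D_2(p'\|\varphi(p))$, which is nonnegative and vanishes exactly at $R=R_p$.

If $p=0$ then $R$ is concentrated on $\{j=0\}$. By (5), the two parts of this set labelled $e=1$ and $e=0$ have the weights $\varphi(0)^2$ and $(1-\varphi(0))^2$. The log-sum inequality yields $\Delta(R)\geqslant2D_2(p'\|\varphi(0))$. The case $p=1$ is the same, with $\{j=2m\}$. ∎

**Lemma 5.** *Let $Y_1,\dots,Y_n$ be disjoint gates of order $m$ for $\varphi_1,\dots,\varphi_n$. Assume that*

$$X=\{p\in[0,1]:\varphi_n\circ\dots\circ\varphi_1(p)=\tfrac12\}$$

*is a nonempty finite subset of $(0,1)$. On $Z=\{0,1,*\}\cup Y_1\cup\dots\cup Y_n$ let $\nu$ equal 1 at the three new states and agree with the weights $\mu_i$ on $Y_i$. Then there is $f\colon Z\to\{-1,0,\dots,2m\}^{2n+1}$ such that Lemma 2 applies to $S=\{0,1\}$, with*

$$\{u^+:u\in\mathcal M\}=\{(1-p)\delta_0+p\delta_1:p\in X\}.$$

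*Proof:* Let the coordinates of $f$ be the coefficient vectors of the following $2n+1$ equations, where $1\leqslant i<n$:

$$\begin{aligned}
2m\,v(Y_1)+v(0)+v(1)&=0, &\qquad \textstyle\sum_{Y_1}jv+v(1)&=0,\\
2m\,v(Y_{i+1})-v(Y_i)&=0, & \textstyle\sum_{Y_{i+1}}jv-\sum_{Y_i}ev&=0,\\
&& \textstyle\sum_{Y_n}(2e-1)v&=0.
\end{aligned}$$

By the equations on the left and $u(Z)=0$, every $u\in\mathcal U_S$ has the form

$$u=(1-p_1)\delta_0+p_1\delta_1-\sum_{i=1}^n(2m)^{-i}R_i-\Big[1-\sum_{i=1}^n(2m)^{-i}\Big]\delta_*$$

with $p_1\in[0,1]$ and pm's $R_i$ on $Y_i$. The equations on the right say that, for some $p_2,\dots,p_n$ and $p_{n+1}=\frac12$, each $R_i$ has the input $p_i$ and the output $p_{i+1}$. Conversely, all such measures lie in $\mathcal U_S$.

With constants $\kappa',\kappa$ that do not depend on $u$,

$$\overline D(u\|\nu)=\kappa'-h(p_1)-\sum_{i=1}^n(2m)^{-i}D(R_i\|\mu_i)=\kappa-\sum_{i=1}^n(2m)^{-i}\Delta(R_i).$$

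The second equality holds because the entropy terms of the last sum telescope to $h(p_1)-(2m)^{-n}\ln2$.

By Lemma 4, the value is at most $\kappa$. Equality forces $p_{i+1}=\varphi_i(p_i)$ for all $i$, hence $p_1\in X$. For $p_1\in X$ all these iterates lie in $(0,1)$. By Lemma 4 again, exactly one $u$ with this $p_1$ attains $\kappa$, and its support is $Z$. ∎

## VI. Proofs of the main results

By Lemma 1, strict local maximizers can be counted in (B).

*Proof of Theorem 1:* For the upper bound, take finitely many strict local maximizers and a basis $v_0,v_1$ of $\mathcal K$. The objective of (B), viewed on the circle of coefficient vectors, changes uniformly little under small changes of $v_0,v_1$ with total masses zero. Such a change leaves a local maximizer near each chosen one. Since $N\geqslant3$, it can make the vectors $(v_0(z),v_1(z))$, $z\in Z$, pairwise linearly independent. It suffices to bound the number of all local maximizers in this case.

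Now each $u\in\mathcal U$ vanishes at no more than one state, and no state is a zero of all of $\mathcal K$. By (3), local maximizers have the support $Z$. Change the basis so that $v_1$ vanishes at one state. At the other $N-1$ states, $\ell_z(x)=a_z(x-x_z)$ with distinct $x_z$ and nonzero $a_z$ that sum to zero. The points $x_z$ cut $\mathbb R$ into $N$ open intervals, on each of which $r$ is affine.

A local maximizer equals $\pm v_x/r(x)$, where $x$ is a zero of $w=g'r-gr'$ in one of the intervals. There

$$w'=g''r,\qquad g''(x)=\sum_z\frac{a_z}{x-x_z}.$$

This rational function has $N-1$ simple poles and is $O(x^{-2})$ at infinity, so it has at most $N-3$ zeros. By Rolle's theorem, $w$ has at most $N+(N-3)$ zeros. At each of them at most one sign gives a local maximizer, because $g/r$ is not locally constant. The upper bound follows.

For the lower bound, let $Z=\{1,\dots,N\}$ and consider

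$$g(x)=\sum_{z=1}^N a_z(x-z)\ln|x-z|+\alpha x+\beta,\qquad \sum_z a_z=\sum_z za_z=0 .$$

The parameters form a space of dimension $N$. Hence some nonzero choice makes $g$ vanish at the $N-1$ points $N+1,\dots,2N-1$. Not all $a_z$ are zero, since a nonzero affine function cannot have two zeros. Thus

$$g''(x)=q(x)\Big/\prod_z(x-z)$$

with a nonzero polynomial $q$ of degree at most $N-3$. By Rolle's theorem, $q$ has $N-3$ zeros in $(N,\infty)$, and therefore none in $[1,N]$. It follows that the residues $a_z=q(z)/\prod_{y\neq z}(z-y)$ are nonzero and alternate in sign.

Let $\mathcal K$ be spanned by $v_0(z)=-za_z$ and $v_1(z)=a_z$. By Remark 1, choose $\nu$ so that $g$ is the function in (4). On $(N,\infty)$ and on each $(z,z+1)$, $1\leqslant z<N$, the ratio $g/r$ is analytic and nonconstant. Between the prescribed zeros it has at least $N-2$ strict local extrema.

Near $z$, the derivative $g'$ differs from $a_z\ln|x-z|$ by a bounded function. Hence $w$ tends to infinities of opposite signs at the two ends of $(z,z+1)$. This gives $N-1$ further strict local extrema, and so $2N-3$ strict local maximizers in (B). ∎

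*Proof of Theorem 2:* Let $\mathcal X$ be a finite set of strict local maximizers in (B). For $u\in\mathcal X$ put $\mathcal K_u=\{v\in\mathcal K:s(v)\subseteq s(u)\}$. If $\mathcal K_u$ has dimension $k+1$, it is cut out of $\mathcal K$ by $c-1-k$ of the equations $v(z)=0$. There are at most $N^{c-1-k}$ such spaces. It remains to show that each of them equals $\mathcal K_u$ for only $O(N^k)$ elements of $\mathcal X$, with a constant depending on $k$ alone. For $k=0$ there are at most two.

For $k\geqslant1$ choose a basis $v_0,\dots,v_k$ of the space so that the span of $v_1,\dots,v_k$ misses $\mathcal X$. Use (4), discard the states where $\ell_z$ vanishes identically, and put $L=\prod_z\ell_z$. The elements in question correspond to distinct strict local extrema of $g/r$ in $\Omega=\{L\ne0\}$.

For small $\xi\in\mathbb R^k$, the function $g/r-\langle\xi,x\rangle$ has a local extremum near each of them. By Sard's theorem, $\xi$ can be chosen as a regular value of the gradient of $g/r$ on $\Omega$. The new extrema are then nondegenerate solutions of

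$$r\,\partial_ig-g\,\partial_ir-\xi_ir^2=0,\qquad 1\leqslant i\leqslant k. \tag{6}$$

The $2k+2$ functions

$$G_i=\sum_z v_i(z)\ln\frac{|\ell_z|}{\nu(z)},\qquad S_i=\frac12\sum_z v_i(z)\operatorname{sgn}\ell_z,\qquad 0\leqslant i\leqslant k,$$

are admissible. They satisfy $g=G_0+\sum_{i\geqslant1}x_iG_i$ and $r=S_0+\sum_{i\geqslant1}x_iS_i$. Moreover, $\partial_ir=S_i$ and, since $v_i(Z)=0$, also $\partial_ig=G_i$. Lemma 3 applies to (6) with $l=0$, $a=2$ and $b=2k+2$, proving the upper bound.

The lower bound is a product of univariate examples, as in [5]. Let $k=c-1$, $m=\lfloor(N-1)/(2k)\rfloor$ and $0<t_1<\dots<t_m<1$. The functions

$$\psi(t)=\sum_{j=0}^{2m-1}a_j(t-j)\ln|t-j|+\alpha t+\beta,\qquad\sum_j a_j=0,$$

have $2m+1$ free parameters. Some nonzero choice therefore gives $\psi(t_i)=\psi'(t_i)=0$ for all $i$. As before, $\psi''=q/\prod_j(t-j)$ with $q\neq0$, now of degree at most $2m-2$.

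By Rolle's theorem, $\psi'$ has $2m-1$ zeros in $(0,1)$, including the $t_i$. Strictly between them lie $2m-2$ zeros of $q$, which exhaust its roots. Consequently all $a_j$, all $\psi''(t_i)$, and the leading coefficient $\sum_j ja_j$ of $q$ are nonzero. A further zero of $\psi$ in $[0,1]$ would produce a further zero of $q$. After a possible change of sign, $\psi\leqslant0$ on $[0,1]$, with equality exactly at $t_1,\dots,t_m$.

Take the states $(i,j)$, $1\leqslant i\leqslant k$, $0\leqslant j<2m$, and one state $*$. Define

$$v_x(i,j)=a_j(x_i-j),\qquad v_x(*)=k\sum_j ja_j,\qquad x\in\mathbb R^k .$$

These measures have total mass zero and span a space $\mathcal K$ of dimension $c$. By Remark 1, choose $\nu$ with $g(x)=\sum_i\psi(x_i)$. Let $S$ be the set of states at which $v_x$ is positive for $x\in(0,1)^k$.

For $u=y_0v_0+\dots+y_kv_k\in\mathcal U_S$, the signs at $(i,0)$ and $(i,1)$ force $0\leqslant y_i\leqslant y_0$. Thus $\mathcal U_S=\{v_x/r(x):x\in[0,1]^k\}$. On this set $g/r\leqslant0$, with equality exactly for $x\in\{t_1,\dots,t_m\}^k$, where $v_x$ has full support.

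Lemma 2 gives a family on $2mk+1\leqslant N$ states with exactly $m^k$ global maximizers, all with the support $S$. Adding states on which $\mathcal K$ vanishes brings their number to $N$ and does not change (B). ∎

*Proof of Theorem 3:* By Lemmas 5 and 2, only the gates have to be chosen.

*(i)* Let $T_m$ be the Chebyshev polynomial, $T_m(\cos t)=\cos mt$. Starting from $\gamma_1=\frac12$, put

$$\varphi_i(p)=\tfrac12+\gamma_{i+1}T_m\big((p-\tfrac12)/\gamma_i\big).$$

As $\gamma_{i+1}\to0$, the coefficients $\theta_0,\dots,\theta_m$ of $\varphi_i$ tend to $\frac12$. Choose $\gamma_{i+1}>0$ so small that they lie in $(0,1)$. Then $\varphi_i$ has a gate with $4m+2$ states. The composition equals $\frac12+\gamma_{n+1}T_{m^n}(2p-1)$, so $X$ consists of the $m^n$ stated points.

*(ii)* Let $m=2$ and $(\theta_0,\theta_1,\theta_2)=(0,1,\eta)$, where $\eta=2-1/a$ and $\frac12<a<1$. Then

$$A_1=2pq+\eta p^2,\qquad A_0=q^2+(1-\eta)p^2,\qquad \varphi(p)=a-(p-a)^2/a .$$

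Each square in (5) has three terms, so six states suffice. Put $\gamma_1=\frac12$ and $\gamma_{i+1}=\gamma_i^2/4$, and let $\varphi_i$ use $a=\frac12+\gamma_{i+1}$.

A point $y$ with $|y-\frac12|<\gamma_{i+1}$ has exactly two real preimages $a\pm\sqrt{a(a-y)}$ under $\varphi_i$. Their distance from $\frac12$ is less than $\gamma_{i+1}+\sqrt{2\gamma_{i+1}}<\gamma_i$. By backward induction, $X$ has exactly $2^n$ points, all in $(0,1)$.

*(iii)* Let $m=10$, with $\theta_i=1$ for $2\leqslant i\leqslant8$ and $\theta_i=0$ otherwise. Use this $\varphi$ in all gates. The coefficients in (5) are integers with sum at most $2^{20}$, so there is a gate with at most $2^{20}$ states, each of weight 1. The union bound and a direct count give

$$\varphi(\tfrac1{45})=\varphi(\tfrac{44}{45})\leqslant\tbinom{10}{2}\tfrac1{45^2}=\tfrac1{45},\qquad \varphi(\tfrac12)=1-\tfrac{22}{1024}>\tfrac{44}{45}.$$

Every point of $[\frac1{45},\frac{44}{45}]$ thus has at least two preimages in this interval, whence $|X|\geqslant2^n$. The set $X$ is finite because $\varphi$ is a nonconstant polynomial. It avoids 0 and 1 because $\varphi(0)=\varphi(1)=0$. Lemma 2 with $\varepsilon=1$ completes the proof. ∎

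## VII. Example

For $n=1$, the construction of Theorem 3*(ii)* has $a=\frac9{16}$ and $\eta=\frac29$. It gives the following three-dimensional family on nine states, the last six named by their labels $(e,j)$.

| state | 0 | 1 | ∗ | (1,2) | (1,3) | (1,4) | (0,0) | (0,2) | (0,4) |
|---|---|---|---|---|---|---|---|---|---|
| $\nu_\varepsilon$ | ε | ε | 1 | 4 | 8/9 | 4/81 | 1 | 14/9 | 49/81 |
| $f_1$ | 1 | 1 | 0 | 4 | 4 | 4 | 4 | 4 | 4 |
| $f_2$ | 0 | 1 | 0 | 2 | 3 | 4 | 0 | 2 | 4 |
| $f_3$ | 0 | 0 | 0 | 1 | 1 | 1 | −1 | −1 | −1 |

The equation $2p-\frac{16}9p^2=\frac12$ has the roots $\frac38$ and $\frac34$. For every $\varepsilon>0$, the pm's $\frac58\delta_0+\frac38\delta_1$ and $\frac14\delta_0+\frac34\delta_1$ are therefore strict local maximizers in (A). Their images in (B) have the value $h(\frac14)-\frac14\ln2-\ln\varepsilon$. By equality in (1), both pm's have the divergence

$$\ln\Big[1+\frac{4}{54^{1/4}\,\varepsilon}\Big]$$

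from the family. For small $\varepsilon$ they are its only global maximizers.
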